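# LIKELIHOOD METHODS AND THEIR RANDOMIZED VERSIONS FOR ADDITIVE GAUSSIAN PROCESS MODELS ON LATIN HYPERCUBES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of $p$ independent one-dimensional Matérn processes of known smoothness is observed at the $n$ points of a random Latin hypercube, with white noise of variance $\sigma^2\ge0$. For $p+\sigma^2=o(n)$, we show that one scalar equation, that of a free additive convolution, determines to first order the degrees of freedom of the components, the leave-one-out prediction variance, and the Fisher information for the scale parameters. When the components form a fixed number of groups sharing their parameters, the maximum likelihood estimates of the scales are asymptotically normal with explicit covariance. For Ornstein–Uhlenbeck components with common parameters, diffusion coefficient $c$ and fixed known $\sigma$, the asymptotic variance of $\hat c/c$ is $(2/n)\{1+16\sigma^2n/(cp^2)\}^{1/2}$; without noise, the prediction variance is asymptotic to $c\,p(p+1)/(4n)$. With common parameters, replacing the log-determinant by an average of $n_{\rm R}$ Gaussian randomized traces multiplies the asymptotic variance of $\hat c$ by $1+1/n_{\rm R}$, even when the range is estimated.

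**Key words and phrases:** additive model, asymptotic normality, free convolution, infill asymptotics, kriging, Latin hypercube, maximum likelihood estimator, measurement error, randomized trace.

## 1. Introduction

We study inference for the additive model

$$Y(s)=Z_1(s_1)+\dots+Z_p(s_p)+e(s),\qquad s\in[0,1]^p. \tag{1.1}$$

The $Z_k$ are independent centered stationary Gaussian processes with covariances $(2\pi)^{-1}\int e^{{\rm i}\omega t}f_k(\omega)\,d\omega$, where

$$f_k(\omega)=c_k(\theta_k^2+\omega^2)^{-\alpha_k/2},\qquad \alpha_k>1 .$$

This is the Matérn class with smoothness $(\alpha_k-1)/2$. The case $\alpha=2$ is the Ornstein–Uhlenbeck (OU) covariance $be^{-\theta|t|}$, with $c=2b\theta$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the $Z_k$.

The sites form a Latin hypercube: $s_k(i)=\pi_k(i)/n$, for permutations $\pi_k$ of $\{1,\dots,n\}$. Let $T_k$ be the covariance matrix of $Z_k$ on the grid $\{j/n\}$. The observation vector $\mathbf y$ has covariance

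$$\Sigma=\sigma^2I+\sum_kK_k,\qquad K_k=\Pi_kT_k\Pi_k',$$

where the $\Pi_k$ are permutation matrices. We consider the exact and randomized likelihood criteria

$$l=\mathbf y'\Sigma^{-1}\mathbf y+\log\det\Sigma,\qquad {}^{\rm R}l=\mathbf y'\Sigma^{-1}\mathbf y+\frac1{n_{\rm R}}\sum_{j=1}^{n_{\rm R}}\mathbf w_j'(\log\Sigma)\mathbf w_j. \tag{1.2}$$

The $\mathbf w_j\sim N(0,I)$ are drawn once, independently of everything else.

For one OU process with noise, Chen, Simpson and Ying (2000), hereafter CSY, obtained the limit law of the maximum likelihood (ML) estimator. Girard (n.d.) showed that randomization multiplies its variance by $1+1/n_{\rm R}$. He ends with model (1.1) for two OU components, where randomized traces are really useful and where, as he recalls, CSY had found the ML estimator hard to analyze. He asks for the asymptotic behavior of the estimates, and expects the same factor at least when $\theta$ is known. Our ${}^{\rm R}l$ corresponds to his integral criterion with boundary point $0$.

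The obstacle is that each $K_k$ is nearly diagonal in a Fourier basis, but the $p$ bases are unrelated. Infill theory now covers multiplicative OU fields (Ying (1993)), Matérn fields with a nugget (Tang, Zhang and Banerjee (2021)), and broad classes of Gaussian fields (Simas and Wallin (2026); arXiv:2612.19977). To our knowledge it does not cover (1.1) at scattered sites. For $p\ge2$ this field has no spectral density.

We solve the problem for random Latin hypercubes, under Assumption A below. The number of components may grow at any rate $o(n)$, and the noise may be absent. The answer is that each component has the degrees of freedom it would have if observed alone with a white noise whose variance accounts for all the others. These variances come from one scalar equation, and differentiating that equation gives the Fisher information. For a fixed number of parameters, we deduce the limit law of the ML estimator. For common parameters, we confirm Girard's factor.

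Several ingredients have precedents. With fixed $p$ and $\sigma>0$, components of an additive regression can be estimated as well as if the others were known (Horowitz, Klemelä and Mammen (2006)); we find where the corresponding property of the likelihood ends. Additive kriging was studied by Durrande, Ginsbourger and Roustant (2012). Our equation expresses Voiculescu's (1986) addition rule for free variables, and its reading as an effective noise is familiar from Tse and Hanly (1999). Freeness of random permutations goes back to Nica (1993), and Fan and Johnstone (2019) used free probability for variance components. Stein, Chen and Anitescu (2013) bounded the covariance inflation of a symmetrized randomized score by $1+1/n_{\rm R}$. Asymptotic freeness alone is not enough here: the matrices are unbounded, their number may grow, and we need relative accuracy for components with $o(n)$ degrees of freedom.

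Section 2 gives background, Section 3 the results, and Section 4 the proofs. Section 5 discusses the role of the design.

## 2. Asymptotic background

### 2.1. Case of one component

We recall the known result for comparison.

**Theorem 2.1.** (CSY; Girard) *For $p=1$, $\alpha=2$ and $\sigma=1$, the ML estimate satisfies $n^{1/4}(\hat c/c-1)\to_{\mathcal D}N(0,8c^{-1/2})$. With Girard's randomized criterion and a positive boundary point, the variance is multiplied by $1+1/n_{\rm R}$.*

Write $\langle h\rangle$ for the mean of $h$ over $[-\pi,\pi]$, and put

$$\phi_\alpha(\omega)=\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-\alpha},\qquad \lambda_k=c_kn^{1-\alpha_k}.$$

Away from $\omega=0$, the symbol of the Toeplitz matrix $T_k$ is asymptotic to $\lambda_k\phi_{\alpha_k}$. Define a function $\mathcal A_\alpha$ parametrically by

$$x=\Big\langle\frac1{u+\phi_\alpha}\Big\rangle,\qquad \mathcal A_\alpha(x)=\Big\langle\frac{\phi_\alpha}{u+\phi_\alpha}\Big\rangle=1-ux,\qquad u>-\min\phi_\alpha. \tag{2.1}$$

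Both means decrease from $\infty$ to $0$, with negative derivatives. Thus $\mathcal A_\alpha$ is smooth and increasing on $(0,\infty)$. Set $\mathcal A_\alpha(0)=0$ and $\mathcal V_\alpha(x)=x\mathcal A_\alpha'(x)$.

With $h=(u+\phi_\alpha)^{-1}$, differentiation gives $\mathcal A_\alpha-\mathcal V_\alpha=1-\langle h\rangle^2/\langle h^2\rangle>0$. Rescaling $\omega$ by $u^{-1/\alpha}$ shows that, as $x\to0$,

$$\mathcal A_\alpha(x)\sim\kappa_\alpha x^{1/\alpha},\qquad \mathcal V_\alpha\sim\mathcal A_\alpha/\alpha,\qquad \kappa_\alpha=\frac1{2\pi}\int\frac{d\omega}{1+|\omega|^\alpha}.$$

Hence, on bounded intervals,

$$\mathcal A_\alpha\asymp\mathcal V_\alpha\asymp\mathcal A_\alpha-\mathcal V_\alpha\asymp x^{1/\alpha}. \tag{2.2}$$

For $\alpha=2$ we have $\phi_2=1/(2-2\cos\omega)$ and $a:=\mathcal A_2(x)=(1+4u)^{-1/2}$. Therefore

$$x=\frac{4a^2}{1+a},\qquad \mathcal V_2(x)=\frac{a(1+a)}{2+a}. \tag{2.3}$$

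### 2.2. Random permutations and freeness

Elements $x_j$ of an operator algebra with tracial state $\varphi$ are *free* if $\varphi(h_1(x_{j_1})\cdots h_m(x_{j_m}))=0$ whenever the $h_i$ are polynomials, each factor has trace zero, and neighboring indices differ. Call a random matrix *invariant* if conjugation by any permutation matrix preserves its law. Let ${\rm dg}$ denote the diagonal part of a matrix.

**Theorem 2.2.** (Au, Cébron, Dahlqvist, Gabriel and Male (2021)) *Let $X_j$ be a fixed number of independent, invariant, symmetric $n\times n$ matrices with uniformly bounded operator norms. Fix polynomials $h_i$ and indices $j_1,\dots,j_m$ with distinct neighbors, and put $H_i=h_i(X_{j_i})$. Then*

$$n^{-1}E\big\|{\rm dg}\{(H_1-{\rm dg}H_1)\cdots(H_m-{\rm dg}H_m)\}\big\|_F^2\to0 .$$

**Theorem 2.3.** (Biane (1998)) *Let $x,x'$ be free, bounded and nonnegative, and let $z>0$. The conditional expectation of $(z+x+x')^{-1}$ given $x$ equals $(\tau+x)^{-1}$ for a scalar $\tau\ge z$.*

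Biane states the identity for nonreal $z$. It extends to $z>0$ by norm continuity, and $\tau\ge z$ because $(z+x+x')^{-1}\preceq(z+x)^{-1}$.

We also use the spectral gap of random transpositions (Diaconis and Shahshahani (1981)). For a uniform permutation $\pi$ and independent uniform indices $i,j$,

$${\rm var}\,h(\pi)\le\frac n4E\{h((i\,j)\pi)-h(\pi)\}^2. \tag{2.4}$$

## 3. Results

**Assumption A.** The numbers $p\ge1$ and $\sigma\ge0$ may depend on $n$, with $p+\sigma^2=o(n)$. The pairs $(c_k,\theta_k)$ lie in a fixed compact subset of $(0,\infty)^2$, and the $\alpha_k$ in a fixed finite subset of $(1,\infty)$. The $\pi_k$ are independent uniform permutations, independent of the processes and errors.

Limits refer to the joint law of the design, the data and the simulated vectors.

### 3.1. Degrees of freedom, prediction and information

Let $g>0$ be the unique root of

$$\sigma^2g+\sum_{k=1}^p\mathcal A_{\alpha_k}(\lambda_kg)=1. \tag{3.1}$$

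Put $a_k=\mathcal A_{\alpha_k}(\lambda_kg)$ and $v_k=\mathcal V_{\alpha_k}(\lambda_kg)$.

**Theorem 3.1.** *Under Assumption A, the following limits hold in probability.*

*(a) For any deterministic nonempty sets $S=S_n$ of components,*

$$\frac{{\rm tr}\,\Sigma^{-1}}{ng}\to1,\qquad \frac{\sum_{k\in S}{\rm tr}\,K_k\Sigma^{-1}}{n\sum_{k\in S}a_k}\to1 .$$

*(b) $g\,{\rm var}(y_1\mid y_2,\dots,y_n,\text{design})\to1$.*

**Remark 3.1.** The matrix $K_k\Sigma^{-1}$ is the influence matrix of component $k$. With $\tau_k=(1-a_k)/g$, formula (2.1) reads $a_k=\langle\lambda_k\phi_{\alpha_k}/(\tau_k+\lambda_k\phi_{\alpha_k})\rangle$. This is the usual spectral expression for one process observed with noise variance $\tau_k$. We call $\tau_k$ the effective nugget.

Now divide the components into a fixed number $q$ of nonempty groups $S_r$, of arbitrary sizes $p_r$. Let $K_{(r)}$, $A_r$ and $V_r$ be the sums of $K_k$, $a_k$ and $v_k$ over $S_r$. For the noise, set $K_{(0)}=\sigma^2I$ and $A_0=V_0=\sigma^2g$. Define

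$$\Gamma_{rr'}=(A_r-V_r)1_{\{r=r'\}}+\frac{V_rV_{r'}}{V_0+\dots+V_q}. \tag{3.2}$$

**Theorem 3.2.** *Under Assumption A, for $0\le r,r'\le q$,*

$$n^{-1}{\rm tr}\,K_{(r)}\Sigma^{-1}K_{(r')}\Sigma^{-1}=\Gamma_{rr'}+o_p\{\min(A_r,A_{r'})\}.$$

Write $\Gamma=(\Gamma_{rr'})_{1\le r,r'\le q}$. Then $n\Gamma/2$ is, to first order, the Fisher information for the logarithms of the group scales.

### 3.2. Exact and randomized estimates

Suppose the components of group $r$ share a known exponent and fixed true parameters $(c_{0r},\theta_{0r})$, and that $\sigma$ is known. The criteria (1.2) are minimized over a fixed compact box $D\subset(0,\infty)^{2q}$ with the true value in its interior. All quantities of Section 3.1 are evaluated at the true value.

Let $J_r$ be the Fisher information for $\theta_r$, at fixed $c_r$, in one path of increments $\{Z(t)-Z(0):0\le t\le1\}$. It is given by (4.8) below, and $0<J_r<\infty$.

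**Theorem 3.3.** *Under Assumption A, any global minimizer of $l$ over $D$ satisfies*

$$(n\Gamma/2)^{1/2}\,(\hat c_r/c_{0r}-1)_{r\le q}\to_{\mathcal D}N(0,I_q).$$

*For each group with $p_r\to\infty$, also $(p_rJ_r)^{1/2}(\hat\theta_r-\theta_{0r})\to_{\mathcal D}N(0,1)$. These convergences hold jointly, with independent limits.*

**Theorem 3.4.** *Under Assumption A, for fixed $n_{\rm R}\ge1$, any global minimizer of ${}^{\rm R}l$ over $D$ satisfies*

$${}^{\rm R}\hat c_r/c_{0r}-1=O_p\{(nA_r)^{-1/2}\},\qquad {}^{\rm R}\hat\theta_r-\theta_{0r}=O_p(p_r^{-1/2}).$$

*If $q=1$, then $(n\Gamma/2)^{1/2}({}^{\rm R}\hat c/c_0-1)\to_{\mathcal D}N(0,1+1/n_{\rm R})$.*

**Remark 3.2.** The conclusions about the scales also hold if $\theta_r$ is known, or if $p_r$ is bounded and $\theta_r$ is frozen at an arbitrary value. If $\liminf\sigma^2g>0$, the noise variance may be estimated too, with its ratio to the true value restricted to a compact neighborhood of $1$ in $(0,\infty)$. Theorem 3.3 then holds with the index $r=0$ included in $\Gamma$.

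For fixed $p$ and fixed positive noise, the design need not be random.

**Theorem 3.5.** *Let $p$ and $\sigma>0$ be fixed, let all $\alpha_k=\alpha$, and let the permutations be deterministic. Divide the unit square into squares $Q$ of side $h=1/\lceil n^{1/\alpha}\rceil$. Suppose that, for every $k\ne k'$, the numbers $n_Q$ of points $(s_k(i),s_{k'}(i))$ in these squares satisfy $\sum_Qn_Q^2=o(n^2h)$. Then Theorems 3.1(a), 3.2, 3.3 and 3.4 remain valid.*

The condition holds if $\max_Qn_Q=o(nh)$, that is, if no square contains a fixed fraction of the points in its strip.

### 3.3. Explicit consequences

**Corollary 3.1.** *Suppose Assumption A holds and all components are OU processes.*

*(a) If $q=1$ and $\sigma\ge0$ is fixed, then $\hat c/c_0$ is asymptotically normal with mean $1$ and variance*

$$\frac2n\Big(1+\frac{16\sigma^2n}{c_0p^2}\Big)^{1/2}.$$

*(b) If $\sigma=0$ and all $c_k=c$, the prediction variance in Theorem 3.1(b) is $(1+o_p(1))\,c\,p(p+1)/(4n)$.*

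*(c) If $\sigma=0$, $p$ is fixed, and the $c_k$ are estimated separately but have equal true values $c_0$, then $n^{1/2}(\hat c_k/c_0-1)\to_{\mathcal D}N(0,4p-2/p)$.*

For $p=o(n^{1/2})$ and $\sigma=1$, the variance in (a) is that of CSY divided by $p$. For $n^{1/2}\ll p\ll n$ it is $2/n$, as if there were no noise. In (b), the prediction variance is $p(p+1)/2$ times that of one component, whereas observing the components separately would give the factor $p$.

**Corollary 3.2.** *Suppose Assumption A holds.*

*(a) For a common exponent $\alpha$ and fixed $\sigma>0$, the effective nuggets tend to $\sigma^2$ if and only if $p=o(n^{1-1/\alpha})$.*

*(b) If $\sigma=0$, $p=q=2$ and $\alpha_1<\alpha_2$, the asymptotic standard deviations of $\hat c_1$ and $\hat c_2$ have orders $n^{-1/2}$ and $n^{-\alpha_1/(2\alpha_2)}$.*

## 4. Proofs

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants $C$ do not depend on $n$ or $k$. We pass freely to subsequences, since it suffices to prove each claim along a further subsequence of any given one.

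### 4.1. Proofs of preliminary results

If $T$ is the covariance matrix at distinct sites for a spectral density $f$, and $\mathbf h$ lists the values there of a continuous, compactly supported function $h$, then Cauchy–Schwarz gives

$$\mathbf h'T^{-1}\mathbf h\le(2\pi)^{-1}\int|\hat h|^2/f. \tag{4.1}$$

Fix a smooth, compactly supported $\zeta$ equal to $1$ on $[0,1]$.

For symmetric matrices, let $d(X,X')$ be the infimum of ${\rm rank}\,R+\|R'\|_1$ over symmetric decompositions $X-X'=R+R'$. For $X,X'\succeq0$ and $z>0$,

$$\|(z+X)^{-1}-(z+X')^{-1}\|_1\le\max(z^{-1},z^{-2})\,d(X,X'). \tag{4.2}$$

Indeed, the difference has norm at most $1/z$. By the resolvent identity, it is a matrix of rank at most ${\rm rank}\,R$ plus one of trace norm at most $\|R'\|_1/z^2$.

We also use a *compression bound*. If $0\preceq X\preceq Y$ with $Y$ invertible, compressing both to a subspace $\mathcal S$ of codimension $\rho$ changes ${\rm tr}\,XY^{-1}$ by at most $\rho$. This holds because the new value is the trace of the compression of $Y^{-1/2}XY^{-1/2}$ to $Y^{1/2}\mathcal S$.

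Let $\tau_*$ solve $\sigma^2/\tau_*+\sum_k(\lambda_k/\tau_*)^{1/\alpha_k}=1$, and put

$$m_k=(c_kn/\tau_*)^{1/\alpha_k},\qquad \mu_k=m_k/n .$$

Since $p+\sigma^2=o(n)$, we have $\tau_*=o(n)$, so $\min_km_k\to\infty$. In Sections 4.1 and 4.2 we divide all covariances by $\tau_*$, which leaves Theorem 3.1 unchanged. Then

$$f_k(\omega)=n^{-1}m_k^{\alpha_k}(\theta_k^2+\omega^2)^{-\alpha_k/2},\qquad \lambda_k=\mu_k^{\alpha_k},\qquad \sigma^2+\sum_k\mu_k=1 .$$

Equation (3.1) bounds each $\lambda_kg$. Hence (2.2) gives $g\asymp1$ and $a_k\asymp\mu_k$.

Drop the index $k$ for the moment. Given $0<\epsilon<1$, choose a smooth even $\chi$ with values in $[0,1]$, equal to $1$ for $\epsilon\le|x|\le1/\epsilon$ and supported in $\epsilon/2\le|x|\le2/\epsilon$. Put $F(x)=\chi(x)^2|x|^{-\alpha}$, and define the nonnegative circulant matrix

$$T^\circ_{ij}=\frac1n\sum_{\ell\in\mathbb Z}F(2\pi\ell/m)\,e^{2\pi{\rm i}\ell(i-j)/n},\qquad K^\circ=\Pi T^\circ\Pi' .$$

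Its eigenvalue at the Fourier frequency $\omega$ is $\sum_jF((\omega+2\pi j)/\mu)\le C_\epsilon$. For small $\mu$ there is no aliasing, and $T^\circ\mathbf 1=0$. By Poisson summation,

$$|T^\circ_{ij}|\le C_\epsilon\,\mu\,(1+\mu|i-j|_\circ)^{-2}, \tag{4.3}$$

where $|\cdot|_\circ$ is the distance modulo $n$.

**Lemma 4.1.** *There is a function $\eta(\epsilon)\to0$ as $\epsilon\to0$ such that, for each $\epsilon$ and all large $n$, $d(T_k,T_k^\circ)\le\eta(\epsilon)m_k$ for all $k$.*

*Proof.* Split $f$ into the middle part $\chi(\omega/m)^2f$ and the remaining low and high frequency parts. The high part gives a nonnegative matrix of trace at most $C\epsilon^{\alpha-1}m$.

Let $N=\lceil\alpha\rceil$. The $N$th derivative of the low frequency process has variance at most $Cn^{-1}m^\alpha(\epsilon m)^{2N+1-\alpha}$. Approximate this process by Taylor polynomials of degree $N-1$ on $\lceil\epsilon^{1/2}m\rceil$ equal intervals. The expected sum of squared errors on the grid is at most $C\epsilon^{N+1-\alpha}m\le C\epsilon m$. So the covariance matrix, compressed to the orthogonal complement of the piecewise polynomials, has trace at most $C\epsilon m$. The compression changes it by a matrix of rank at most $2N\lceil\epsilon^{1/2}m\rceil$.

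In the middle part, replacing $\theta$ by $0$ costs $o(m)$ in trace norm. Let $\varrho$ be the inverse Fourier transform of $F^{1/2}$, a Schwartz function. The resulting matrix is the Gram matrix of the functions $\mu^{1/2}\varrho(\mu i-\cdot)$ in $L^2(\mathbb R)$. The matrix $T^\circ$ is the Gram matrix of their $m$-periodizations restricted to $[0,m]$.

All these functions have squared norm $O(\mu)$. Corresponding functions are at squared distance $o(\mu)$, uniformly for $\mu i\in[m^{1/2},m-m^{1/2}]$. The squared distances therefore sum to $o(m)$. By Cauchy–Schwarz, the Gram matrices differ by $o(m)$ in trace norm. ∎

The next lemma controls small eigenvalues without assuming any noise. Its proof uses the method of Ahlswede and Winter (2002).

**Lemma 4.2.** *For large $n$, $E\,{\rm tr}\,\Sigma^{-2}\le Cn$. The same bound holds for $\Sigma-K_k$ if $\mu_k\le1/2$.*

*Proof.* For one component and $t\ge1$, put $x=\mu t^{1/\alpha}$. We claim that $\|Ee^{-tK}\|\le e^{-x/C}$. The symbol of $tT$ is at least $x^\alpha(\theta^2/n^2+\omega^2)^{-\alpha/2}$ on $[-\pi,\pi]$, which proves the claim for $x\ge1$.

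Let $x\le1$. The matrix $Ee^{-tK}$ commutes with all permutations. Its eigenvalues are thus $\beta=\mathbf 1'e^{-tT}\mathbf 1/n$ and $({\rm tr}\,e^{-tT}-\beta)/(n-1)$. By (4.1) with $h=\zeta$,

$$\beta\le\mathbf 1'T^{-1}\mathbf 1/n\le Cm^{-\alpha}\le1/2 .$$

The symbol of $tT$ is at least $1$ for $|\omega|\le x/2$. Jensen's inequality, applied to each eigenvector, bounds $n^{-1}{\rm tr}\,e^{-tT}$ by the mean of the exponential of minus this symbol, hence by $1-x/C$. Since $nx\ge m\to\infty$, the claim follows.

Apply the Golden–Thompson inequality ${\rm tr}\,e^{X+X'}\le{\rm tr}\,e^Xe^{X'}$ to one independent component at a time. With $\bar\alpha=\max\alpha_k$, this gives

$$E\,{\rm tr}\,e^{-t\Sigma}\le n\exp\Big(-t\sigma^2-C^{-1}\sum_k\mu_kt^{1/\alpha_k}\Big)\le n\exp(-t^{1/\bar\alpha}/C),\qquad t\ge1 .$$

Now use $\Sigma^{-2}=\int_0^\infty te^{-t\Sigma}dt$. Omitting a component with $\mu_k\le1/2$ only changes $C$. ∎

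**Lemma 4.3.** *(a) Let $u,u^*$ be unit vectors orthogonal to $\mathbf 1$, with entries bounded by $(2/n)^{1/2}$. For a fixed symmetric $G$ and a uniform $\Pi$,*

$$E\{u'\Pi'G\Pi u^*-n^{-1}({\rm tr}\,G)\,u'u^*\}^2\le C\|G\|_F^2/n^2 .$$

*(b) For a fixed unit vector $x$ and small $\mu$, $E(x'K^\circ x)^2\le C_\epsilon\mu^2$.*

*Proof.* (a) The mean of $u'\Pi'G\Pi u^*$ is $u'u^*({\rm tr}\,G-\mathbf 1'G\mathbf 1/n)/(n-1)$. This is within $C\|G\|_F/n$ of the stated centering. A random transposition changes two entries of each vector by $O(n^{-1/2})$. The mean squared change in the bilinear form is therefore at most

$$Cn^{-2}E(|G\Pi u|^2+|G\Pi u^*|^2)+Cn^{-3}\|G\|_F^2 .$$

Since $E|G\Pi u|^2\le\|G\|_F^2/(n-1)$, inequality (2.4) concludes the proof.

(b) The mean is at most ${\rm tr}\,T^\circ/(n-1)\le C_\epsilon\mu$. Also $(K^\circ x)_i^2\le C_\epsilon\mu\,x'K^\circ x$. Exchanging $x_i$ and $x_j$ thus changes the quadratic form by at most

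$$C_\epsilon\{|x_i-x_j|(\mu\,x'K^\circ x)^{1/2}+\mu(x_i-x_j)^2\}.$$

The average of $(x_i-x_j)^2$ is at most $4/n$, so (2.4) bounds the variance by $C_\epsilon\mu^2$. ∎

### 4.2. Proof of Theorem 3.1

Put $\hat g={\rm tr}\,\Sigma^{-1}/n$ and $\hat a_k={\rm tr}\,K_k\Sigma^{-1}/n$. Then $\hat g=O_p(1)$ by Lemma 4.2, and

$$\sigma^2\hat g+\sum_k\hat a_k=1. \tag{4.4}$$

Components with the same exponent have comparable $\mu_k$. Along a subsequence, $\sigma^2$ converges, a fixed number of *large* components have $\mu_k$ converging to positive limits, and the remaining *small* components have $\max\mu_k\to0$.

**Step 1: small components.** We show that, uniformly over small $k$,

$$E\big|\hat a_k-\kappa_{\alpha_k}\mu_k\hat g^{1/\alpha_k}\big|=o(\mu_k). \tag{4.5}$$

Drop the index $k$. The matrix $G=(\Sigma-K)^{-1}$ is independent of $\Pi$. Put $\bar g={\rm tr}\,G/n$ and $\psi(x)=x/(1+x)$, so that $n\hat a={\rm tr}\,\psi(G^{1/2}KG^{1/2})$.

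Write $T-T^\circ=R+R'$ as in Lemma 4.1. By increasing the rank of $R$ by at most two, we can arrange that $R'\mathbf 1=0$. Then

$$E\|G^{1/2}\Pi R'\Pi'G^{1/2}\|_1\le\|R'\|_1\,E\,{\rm tr}\,G/(n-1).$$

By (4.2) and Lemma 4.2, replacing $K$ by $K^\circ$ changes $n\hat a$ by at most $(C\eta(\epsilon)+o(1))m$ in $L^1$.

Write $T^\circ=U\Lambda U'$, where $\Lambda$ is diagonal and the $m'\le C_\epsilon m$ columns of $U$ are nonconstant real Fourier vectors. Lemmas 4.2 and 4.3(a) give

$$E\|U'\Pi'G\Pi U-\bar gI\|_1\le Cm'(m'/n)^{1/2}=o(m).$$

So, at a further cost $o(m)$, we can replace $n\hat a$ by

$${\rm tr}\,\psi(\bar g\Lambda)=\sum_\ell\psi\{\bar gF(2\pi\ell/m)\}.$$

This Riemann sum differs from $m\kappa_\alpha\bar g^{1/\alpha}$ by at most $Cm(\epsilon+\bar g\epsilon^{\alpha-1})+C_\epsilon\bar g$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (4.5) with $\bar g$ in place of $\hat g$. In particular $E\hat a=O(\mu)$. Finally,

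$$0\le\bar g-\hat g=n^{-1}{\rm tr}\,G\psi(G^{1/2}KG^{1/2})\le(n^{-1}{\rm tr}\,G^2)^{1/2}\hat a^{1/2},$$

which tends to zero in $L^1$. This proves (4.5).

**Step 2: constant diagonals.** Call a sequence of invariant nonnegative matrices $X$ *flat* if ${\rm var}\,h(X)_{11}\to0$ for every continuous $h$ on $[0,\infty]$. It suffices to check $h(x)=(z+x)^{-1}$ for $z>0$, since these functions and the constants span a dense subspace.

Let $B$ and $B^\circ$ be the sums of $K_k$ and of $K_k^\circ$ over the small components. Let $x_k$ be the first column of $(z+B^\circ-K_k^\circ)^{-1}$. It is independent of $\Pi_k$, and $|x_k|\le1/z$. Removing $K_k^\circ$ changes $(z+B^\circ)^{-1}_{11}$ by at most $x_k'K_k^\circ x_k$. The Efron–Stein inequality and Lemma 4.3(b) give

$${\rm var}\,(z+B^\circ)^{-1}_{11}\le C_\epsilon z^{-4}\sum_{k\ {\rm small}}\mu_k^2\to0 .$$

Since $d(B,B^\circ)\le\eta(\epsilon)n$, invariance and (4.2) show that $B$ is flat.

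Each large $K_k$ is flat too, because functions of a circulant have constant diagonal. By Lemma 4.1, its limiting spectral law is the law of $(\lim\lambda_k)\phi_{\alpha_k}(\omega)$ for uniform $\omega$. The same lemma shows that the fraction of eigenvalues of $B$, or of a large $K_k$, exceeding $L$ is eventually at most $\eta(\epsilon)+C_\epsilon/L$.

**Step 3: large components.** Truncate the eigenvalues at $L$: put $X_0=B\wedge L$, and $X_k=K_k\wedge L$ for large $k$. Along a subsequence, the mean spectral law of $B$ converges. By flatness, the diagonal centerings in Theorem 2.2 can be replaced by their scalar limits.

An alternating product of polynomials in the $X_j$ is its centered version plus a combination of shorter products. By induction, the diagonal of any polynomial in the $X_j$ converges, in normalized mean square, to the trace of the same polynomial in free variables $x_j$ with the limiting laws. Uniform polynomial approximation extends this to $(z+\sum_jX_j)^{-1}$ and its product with $X_k$, for $z>0$. Theorem 2.3 then gives, for some $\tau\ge0$,

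$$\frac1n\Big({\rm tr}\big(z+\textstyle\sum_jX_j\big)^{-1},\ {\rm tr}\,X_k\big(z+\sum_jX_j\big)^{-1}\Big)\to_p\Big(\varphi\big\{(\tau+x_k)^{-1}\big\},\ \varphi\big\{x_k(\tau+x_k)^{-1}\big\}\Big).$$

By (2.1), as $L\to\infty$ the right side approaches a bounded part of the graph of $x\mapsto\mathcal A_{\alpha_k}(x\lim\lambda_k)$, uniformly in $\tau\ge0$.

Take $z=\lim\sigma^2+\delta$ with $\delta>0$. Truncation alters the matrices only in a fraction of directions that vanishes as $L\to\infty$. By (4.2) and the compression bound, it can be removed. The shift $\delta$ can then be removed by Lemma 4.2, because

$$n^{-1}\|\Sigma^{-1}-(\Sigma+\delta)^{-1}\|_1\le\delta n^{-1}{\rm tr}\,\Sigma^{-2},\qquad 0\le\hat a_k-n^{-1}{\rm tr}\,K_k(\Sigma+\delta)^{-1}\le\delta\hat g .$$

Letting $n\to\infty$, $L\to\infty$ and $\delta\to0$ in this order, we obtain

$$(\Sigma^{-1})_{11}-\hat g\to_p0,\qquad \hat a_k-\mathcal A_{\alpha_k}(\lambda_k\hat g)\to_p0\quad(k\text{ large}). \tag{4.6}$$

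The first limit also holds when there are no large components.

**Step 4: the scalar equation.** Let $\Phi(x)=\sigma^2x+\sum_k\mathcal A_{\alpha_k}(\lambda_kx)$. Equations (4.4)–(4.6) give $\Phi(\hat g)\to_p1=\Phi(g)$. By (2.2), $x\Phi'(x)/\Phi(x)$ is bounded away from zero on bounded intervals. Hence $\hat g/g\to_p1$.

Substitution in (4.5) and (4.6) gives $\sum_{k\in S}|\hat a_k-a_k|=o_p(\sum_{k\in S}\mu_k)$, which proves (a). Part (b) follows from (4.6), since the conditional variance is $1/(\Sigma^{-1})_{11}$. ∎

### 4.3. Proof of Theorem 3.2

For $1\le t\le2$, put

$$H(t)=n^{-1}{\rm tr}\,K_{(r)}\{\Sigma+(t-1)K_{(r')}\}^{-1}.$$

The quantity sought is $-H'(1)$, and $0\le H''(t)\le2H(1)$.

Let $g(t)$ and $A_r(t)$ correspond to the model in which $K_{(r')}$ is multiplied by $t$. Theorem 3.1(a) gives $H(t)=H_0(t)+o_p(A_r)$ for each fixed $t$. Here $H_0(t)=A_r(t)$ if $r\ne r'$, and $H_0(t)=A_r(t)/t$ if $r=r'$.

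Differentiating (3.1) yields

$$\frac{d\log g}{d\log t}=-\frac{V_{r'}}{V_0+\dots+V_q}\in[-1,0],$$

and hence $-H_0'(1)=\Gamma_{rr'}$. By the asymptotics of Section 2.1, $\log\mathcal A_\alpha$ and $\log\mathcal V_\alpha$ are uniformly continuous functions of $\log x$ for bounded $x$. The functions $H_0'/A_r$ are therefore equicontinuous.

Comparing difference quotients on $[1,1+\epsilon]$ and letting $\epsilon\to0$ gives $-H'(1)=\Gamma_{rr'}+o_p(A_r)$. Exchange $r$ and $r'$ to finish. When $\sigma=0$, the cases involving the index $0$ are trivial. ∎

### 4.4. Proofs of Theorems 3.3 and 3.4

We return to the original units. Use the coordinates $\beta_r=c_r/c_{0r}-1$ and $\delta_r=\theta_r-\theta_{0r}$, collected in a vector $\vartheta$ with true value $0$. Give $\beta_r$ the weight $nA_r$ and $\delta_r$ the weight $p_r$. Denote these weights by $N_j$, and put $|\vartheta|_N^2=\sum_jN_j\vartheta_j^2$.

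Since $\min m_k\to\infty$, we have $nA_r/p_r\to\infty$. Along a subsequence, each $p_r$ is constant or tends to infinity. Call coordinate $j$ *active* if $N_j\to\infty$.

**Step 1: a representation.** Fix the design and work under the true law. Let $\mathcal H_k$ be the closed span in $L^2$ of $\{Z_k(t):0\le t\le1\}$. Consider the orthogonal sum of these spaces and the span of the errors. In it, let $I_r$ project onto $\bigoplus_{k\in S_r}\mathcal H_k$, and let $P$ project onto the span of the $y_i$. Identify this last span with $\mathbb R^n$ through the orthonormal basis $\xi=\Sigma_0^{-1/2}\mathbf y$.

Changing $\theta_r$ to $\theta$ at fixed $c_r$ turns the covariance form on $\mathcal H_k$ into that of an operator $I+b_r(\theta)$. We claim that $b_r$ and each of its derivatives are bounded in trace norm.

The corresponding relative changes of the true spectral density $f$ are $O((1+\omega^2)^{-1})$. It is thus enough to treat the positive operator given by $f^+=f/(1+\omega^2)$. Let $Z^+$ have spectral density $f^+$. The trace of this operator is the supremum, over finite sets of sites, of $E(\mathbf z^{+\prime}T^{-1}\mathbf z^+)$. By (4.1) applied to $\zeta Z^+$, it is at most

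$$C\int(|\hat\zeta|^2*f^+)/f\le C\int f^+/f<\infty .$$

This proves the claim.

Put $\tilde b_r(\theta)=b_r(\theta)/(\theta-\theta_{0r})$, extended by continuity. Let $B_r(\theta)$ act as $\tilde b_r(\theta)$ on each $\mathcal H_k$ with $k\in S_r$, and as zero elsewhere. With $W_r=PI_rP$ and $Y_r=PB_rP$,

$$\Delta(\vartheta):=\Sigma_0^{-1/2}\Sigma_\vartheta\Sigma_0^{-1/2}-I=\sum_r\beta_rW_r+\sum_r(1+\beta_r)\delta_rY_r(\theta_r). \tag{4.7}$$

We have $\|W_r\|\le1$, $\|Y_r\|\le C$ and $\|Y_r\|_1\le Cp_r$. The spectrum of $I+\Delta$ stays in a fixed compact subset of $(0,\infty)$.

**Step 2: the range parameters.** Let $Q_k$ project onto the closed span of the increments of $Z_k$, and let $Q=\sum_kQ_k$. For $k\in S_r$,

$$J_r=\tfrac12\|Q_k\tilde b_r(\theta_{0r})Q_k\|_F^2. \tag{4.8}$$

The variance of a nontrivial increment has strictly negative derivative in $\theta$. Hence $Q_k\tilde b_r(\theta)Q_k$ never vanishes, and by compactness its Frobenius norm is bounded below. We show that, if $p_r\to\infty$,

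$$\sup_\theta\|Y_r(\theta)-QB_r(\theta)Q\|_F=o_p(p_r^{1/2}). \tag{4.9}$$

An element of $\mathcal H_k$ orthogonal to the increments has the same covariance with every $y_i$. So $P$ maps all such elements, for all $k$, into one line. Consequently $Y_r-PQB_rQP$ has bounded norm and rank at most two.

Next, the variables $\int_0^1\gamma Z_k$, with $\gamma$ continuous and $\int_0^1\gamma=0$, are dense in the range of $Q_k$. Let $\gamma_n$ be the centered values of $\gamma$ on the grid, and consider $n^{-1}\sum_i\gamma_n(s_k(i))y_i$. The contribution of $Z_k$ converges to $\int\gamma Z_k$ in $L^2$. Averaged over $\pi_k$, the remaining terms have variance at most

$$Cn^{-2}{\rm tr}\,\Sigma_0=O\{(p+\sigma^2)/n\}\to0 .$$

Thus $E\|(I-P)h\|^2\to0$ for each fixed $h$ in the range of $Q_k$.

Expand $Q_k\tilde b_rQ_k$ in its eigenvectors. Dominated convergence and exchangeability within the group give $E\|(I-P)QB_rQ\|_F^2=o(p_r)$. This proves (4.9) for each $\theta$. Uniformity follows from the continuity of $\tilde b_r$ in Frobenius norm.

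For active range parameters, (4.9) shows that the $p_r^{-1/2}Y_r$ are asymptotically orthogonal, with norms bounded below. They are also asymptotically orthogonal to every $(nA_{r'})^{-1/2}W_{r'}$. If $r'=r$, this follows from $|{\rm tr}\,Y_rW_r|\le Cp_r$. If $r'\ne r$, it follows from

$$|{\rm tr}\,Y_rW_{r'}|\le\|Y_rI_{r'}\|_F\|I_{r'}P\|_F=o_p(p_r^{1/2})({\rm tr}\,W_{r'})^{1/2}$$

and Theorem 3.1(a).

By Theorem 3.2, the Gram matrix of the $W_r$ is asymptotic to $n\Gamma$. By (2.2), $\Gamma\succeq C^{-1}{\rm diag}(A_r)$. The inactive terms in (4.7) have bounded trace norm. Hence, with probability tending to one,

$$\|\Delta(\vartheta)\|_F^2\ge C^{-1}|\vartheta|_N^2-C\qquad\text{throughout }D. \tag{4.10}$$

**Step 3: fluctuations.** Let $\bar l$ be the expectation of $l$ given the design. Then

$$l-\bar l=\xi'H\xi-{\rm tr}\,H,\qquad H=(I+\Delta)^{-1}.$$

Likewise, ${}^{\rm R}l-l$ is an average of such centered Gaussian forms with $H=\log\Sigma_\vartheta$. We claim that, in both cases and with probability tending to one,

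$$\|\partial_jH\|_F\le CN_j^{1/2},\qquad \|\partial_i\partial_jH\|_F\le C\min(N_i,N_j)^{1/2}\qquad\text{throughout }D. \tag{4.11}$$

By (4.7), the derivatives of $\Delta$ satisfy these bounds and have bounded operator norms. This settles the first case. It also gives the same properties for $M_j=\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}$ and $M_{ij}=\Sigma^{-1/2}(\partial_i\partial_j\Sigma)\Sigma^{-1/2}$.

For the logarithm, put $U_t=\Sigma^{1/2}(\Sigma+t)^{-1}$ and $\Theta_t=\Sigma(\Sigma+t)^{-1}$. Then $\int_0^\infty U_t^2dt=I$ and $\|\Theta_t\|\le1$, while

$$\partial_j\log\Sigma=\int_0^\infty U_tM_jU_t\,dt,\qquad \partial_i\partial_j\log\Sigma=\int_0^\infty U_t(M_{ij}-M_i\Theta_tM_j-M_j\Theta_tM_i)U_t\,dt .$$

The bounds (4.11) follow from the inequality

$$\Big\|\int X_tX^*_t\,dt\Big\|_F^2\le\Big(\int\|X_t\|_F^2\,dt\Big)\Big\|\int (X_t^{*})'X_t^*\,dt\Big\|,$$

valid for any two matrix families $X_t,X_t^*$, and from its transpose. For example, in the term $U_tM_i\Theta_tM_jU_t$ take $X_t=U_tM_i$; this gives the bound $\|M_i\|_F\|M_j\|$.

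Let $\mathcal X$ be $l-\bar l$ or ${}^{\rm R}l-\bar l$. Each $L^m$ norm of a centered Gaussian quadratic form is at most $C_m$ times the Frobenius norm of its matrix. Take $m>2q$. By (4.11) and Morrey's inequality, $N_j^{-1/2}\partial_j\mathcal X$ is bounded in probability in a Hölder norm on $D$. On the slice where the active coordinates vanish, the same argument bounds the oscillation of $\partial_j\mathcal X$ by $O_p(1)$. Consequently,

$$\sup_D|\partial_j\mathcal X|=O_p(N_j^{1/2}),\qquad \partial_j\mathcal X(\hat\vartheta)=\partial_j\mathcal X(0)+o_p(N_j^{1/2}). \tag{4.12}$$

The second statement holds for active $j$ whenever the active coordinates of $\hat\vartheta$ tend to zero in probability.

**Step 4: rates and limit laws.** We have

$$\bar l(\vartheta)-\bar l(0)={\rm tr}\{(I+\Delta)^{-1}-I+\log(I+\Delta)\}\ge C^{-1}\|\Delta\|_F^2 .$$

By (4.10) and (4.12), a minimizer $\hat\vartheta$ of either criterion satisfies $C^{-1}|\hat\vartheta|_N^2\le C+O_p(1)|\hat\vartheta|_N$. Hence $|\hat\vartheta|_N=O_p(1)$, which gives the stated rates and $\|\Delta(\hat\vartheta)\|_F=O_p(1)$.

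With probability tending to one, the active coordinates are interior and their likelihood equations hold. At $\hat\vartheta$,

$$\partial_j\bar l={\rm tr}\{(\partial_j\Delta)(I+\Delta)^{-2}\Delta\}={\rm tr}\{(\partial_j\Delta)\Delta\}+O_p(1).$$

Write $\Delta_j=\partial_j\Delta(0)$. By (4.7), $\partial_j\Delta(\hat\vartheta)=\Delta_j+o_p(N_j^{1/2})$ in Frobenius norm for active $j$. Also, $\Delta(\hat\vartheta)-\sum_{i\text{ active}}\hat\vartheta_i\Delta_i$ is a term of Frobenius norm $o_p(1)$ plus a term of bounded trace norm. The likelihood equations become

$$\sum_{i\text{ active}}{\rm tr}(\Delta_j\Delta_i)\,\hat\vartheta_i=-\partial_j\mathcal X(0)+o_p(N_j^{1/2}). \tag{4.13}$$

By Step 2, after normalization by the weights, the matrix in (4.13) is asymptotically nondegenerate and block diagonal. Its blocks correspond to $n\Gamma$ and to the numbers $2p_rJ_r$.

For the exact likelihood, $-\partial_j\mathcal X(0)=\xi'\Delta_j\xi-{\rm tr}\,\Delta_j$. Given the design, these forms have covariances $2\,{\rm tr}\,\Delta_i\Delta_j$. Since $\|\Delta_j\|/N_j^{1/2}\to0$, diagonalizing a linear combination and applying Lyapunov's theorem gives joint asymptotic normality. This proves Theorem 3.3.

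If $q=1$, the matrix $K_{(1)}$ commutes with $\Sigma$, so $\partial_\beta\log\Sigma=W_1$ at the true value. Randomization then adds to the $\beta$-equation an average of $n_{\rm R}$ independent copies of the exact score, with the opposite sign. By the block diagonal form, the variance is multiplied by $1+1/n_{\rm R}$. This proves Theorem 3.4. ∎

For Remark 3.2, a known $\theta_r$ is simply omitted from $\vartheta$. If inactive coordinates are frozen, compare the criterion with its value at the point whose other coordinates vanish; this differs from its value at $0$ by $O_p(1)$. For an unknown noise variance, add a coordinate $\beta_0$ of weight $n$, with $I_0$ the projection onto the span of the errors. Only the lower bound on $\Gamma$ needs checking. It follows from (3.2), since $V_0$ is bounded below and

$$V_0|\beta_0|\le\Big|\sum_{r\ge0}V_r\beta_r\Big|+\sum_{r\ge1}A_r^{1/2}|\beta_r| .$$

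### 4.5. Proofs of Theorem 3.5 and the corollaries

For Theorem 3.5, normalize as in Section 4.1. Then $\sigma^2\to1$ and $m_k\asymp1/h$. By (4.3), grouping the sites into squares and applying Young's convolution inequality,

$${\rm tr}\,K_k^\circ K_{k'}^\circ\le C_\epsilon(nh)^{-2}\sum_Qn_Q^2=o(1/h),\qquad k\ne k' .$$

Therefore

$$0\le{\rm tr}\,K_k^\circ\Big\{(\sigma^2+K_k^\circ)^{-1}-\Big(\sigma^2+\sum_{k'}K_{k'}^\circ\Big)^{-1}\Big\}\le\sigma^{-4}\sum_{k'\ne k}{\rm tr}\,K_k^\circ K_{k'}^\circ=o(1/h).$$

Replacing all the $K_{k'}^\circ$ by the $K_{k'}$ costs $O(\eta(\epsilon)/h)$. To see this, compress to the common kernel of the low-rank terms in Lemma 4.1, and interpolate linearly between the compressed matrices. Along this path, the derivative of ${\rm tr}\,K_k\Sigma^{-1}$ is at most $2\sigma^{-2}$ times the sum of the trace norms of the remaining terms.

The Riemann sum of Section 4.2 now gives ${\rm tr}\,K_k\Sigma^{-1}\sim\kappa_\alpha m_k\sim na_k$. Together with (4.4), this is Theorem 3.1(a). For bounded $p$, Sections 4.3 and 4.4 use nothing else about the design. ∎

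For Corollary 3.1(a), the case $\sigma=0$ gives $A_1=\Gamma=1$. If $\sigma>0$, equations (2.3) and (3.1) give $4\sigma^2na^2=c_0(1+a)(1-pa)$, so $a\to0$. With $A=pa$, formula (3.2) yields $\Gamma\sim A/(2-A)$. Finally,

$$\Big(\frac{2-A}A\Big)^2=1+\frac{4(1-A)}{A^2}\sim1+\frac{16\sigma^2n}{c_0p^2}.$$

In (b) and (c), $a_k=1/p$, so $cg/n=4/\{p(p+1)\}$ by (2.3). This gives (b). In (c), $\Gamma$ has eigenvalue $1/p$ on $\mathbf 1$ and $1/(2p+1)$ on its orthogonal complement. Hence $(\Gamma^{-1})_{kk}=2p-1/p$.

For Corollary 3.2(a), $g\le\sigma^{-2}$ implies $a_k\to0$ and $\tau_k\sim1/g$. The claim follows from $1-\sigma^2g=\sum_ka_k\asymp p\,n^{1/\alpha-1}g^{1/\alpha}$. In (b), equation (3.1) gives $a_1\to1$ and $g\asymp1/\lambda_1$. Thus $na_2\asymp n^{\alpha_1/\alpha_2}$, and Theorem 3.3 applies. ∎

## 5. Discussion

Theorem 3.5 shows that, with fixed noise and finitely many equally smooth components, the fine structure of the design hardly matters. Without noise it does matter, even among designs with the same limiting density.

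Take two OU components with equal parameters. Let $\pi_1(i)=i$ and $\pi_2(i)=h_ni\bmod n$, with $h_n$ prime to $n$ and the sites becoming uniformly distributed in the square. The two circulant approximations now commute, and their pairs of frequencies are equidistributed. Since $\Sigma/\lambda_1$ is bounded below, Lemma 4.1 gives

$$\frac{\lambda_1}n{\rm tr}\,\Sigma^{-1}\to\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\frac{d\omega\,d\omega'}{\phi_2(\omega)+\phi_2(\omega')}=2-\frac4\pi .$$

For a random Latin hypercube, Theorem 3.1 gives $2/3$ instead. The lattice leads to classical convolution of the two spectra, and the random design to free convolution. Some hypothesis beyond equidistribution is therefore needed for (3.1).

Several cases remain open here: unknown smoothness, a growing number of separately estimated parameters, $p$ of order $n$ or larger, and dependent coordinates outside Theorem 3.5. We have also treated the quadratic forms in (1.2) as exactly computed, and have not studied the effect of stopping an iterative solver early.

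## References

Ahlswede R. and Winter A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* **48**, 569-579.

Au B., Cébron G., Dahlqvist A., Gabriel F. and Male C. (2021). Freeness over the diagonal for large random matrices. *Ann. Probab.* **49**, 157-179.

Biane P. (1998). Processes with free increments. *Math. Z.* **227**, 143-174.

Chen H.S., Simpson D.G. and Ying Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* **10**, 141-156.

Diaconis P. and Shahshahani M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* **57**, 159-179.

Durrande N., Ginsbourger D. and Roustant O. (2012). Additive covariance kernels for high-dimensional Gaussian process modeling. *Ann. Fac. Sci. Toulouse Math.* **21**, 481-499.

*Efficient estimation for Gaussian fields under infill asymptotics: a unified theory* (2026). Preprint, arXiv:2612.19977.

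Fan Z. and Johnstone I.M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Ann. Statist.* **47**, 2855-2886.

Girard D.A. (n.d.). A comparison of likelihood methods and their fast randomized versions for stochastic process models with measurement error. Manuscript, CNRS and Université Joseph Fourier.

Horowitz J., Klemelä J. and Mammen E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271-298.

Nica A. (1993). Asymptotically free families of random unitaries in symmetric groups. *Pacific J. Math.* **157**, 295-310.

Simas A.B. and Wallin J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. Preprint, arXiv:2610.09105.

Stein M.L., Chen J. and Anitescu M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Statist.* **7**, 1162-1191.

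Tang W., Zhang L. and Banerjee S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. Roy. Statist. Soc. B* **83**, 1044-1070.

Tse D.N.C. and Hanly S.V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inform. Theory* **45**, 641-657.

Voiculescu D. (1986). Addition of certain noncommuting random variables. *J. Funct. Anal.* **66**, 323-346.

Ying Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21**, 1567-1590.
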